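# A Short Proof of the $1+\ln(3/2)+\epsilon$ Approximation for Two-Dimensional Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bansal and Khan that, for every fixed $\epsilon>0$, orthogonal two-dimensional bin packing has a polynomial time algorithm with asymptotic ratio $1+\ln(3/2)+\epsilon\approx 1.405+\epsilon$, with or without 90 degree rotations. The original proof depends on the structural theorem of Jansen and Prädel and on an approximation scheme for the configuration LP. We assume neither. We show that greedily gluing thin items together reduces the problem, at an arbitrarily small asymptotic loss, to items whose sides are bounded below by a constant. For such items the LP has polynomial size, the structural statement has a short proof, and the rounding is done by sampling and one bipartite matching.

**Keywords:** Rectangle Packing, Bin Packing, Configuration LP, Randomized Rounding, Approximation Algorithms.

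## 1 Introduction

An instance of two-dimensional bin packing is a set $I$ of rectangles, called items, with rational sides in $(0,1]$. The items are to be placed, axis-parallel and with disjoint interiors, in as few unit squares as possible. In the version *with rotations* an item may be turned by 90 degrees. We write $\mathrm{Opt}(I)$ for the optimum in the version at hand. An algorithm that always uses at most $\rho\cdot\mathrm{Opt}(I)+O(1)$ bins has *asymptotic approximation ratio* at most $\rho$.

**Related previous work.** In one dimension every asymptotic ratio above 1 is attainable [8], but in two dimensions this would imply P=NP [3]. The upper bound went from 2.125 [6] to $2+\epsilon$ [11], and then to about 1.691 [5]. Bansal, Caprara and Sviridenko [2] reached about 1.525 with their *Round-and-Approx* (R&A) method, which samples some bins from the configuration LP and passes the remaining items to another algorithm. Jansen and Prädel [9] obtained $3/2+\epsilon$. Bansal and Khan [4] combined the last two approaches to get $1+\ln(3/2)+\epsilon$, which is still the best ratio known [10]. Their framework was reworked and generalized in [13].

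The proof in [4] has three substantial ingredients besides the sampling analysis:

- the approximation scheme of Bansal et al. [1] for the exponentially large configuration LP;
- the structural theorem of [9], proved by a long case analysis;
- the algorithm of [9], which slices thin items, builds and rounds containers for them, and guesses the rounded instance.

We know of no earlier proof that avoids these.

**Our Results.** We give a self-contained proof of the main theorem of [4].

THEOREM 1.1. *For every fixed $\epsilon>0$, a deterministic polynomial time algorithm packs any instance $I$ into at most $(1+\ln(3/2)+\epsilon)\,\mathrm{Opt}(I)+O_\epsilon(1)$ bins. This is true with rotations and without them.*

The statement in [4] leaves the $\epsilon$ implicit. It is present in the proof there, and explicit in later accounts of the result [10, 12].

Call a set of rectangles *$\gamma$-large* if all their sides lie in $[\gamma,1]$. Most of the simplification comes from the following reduction.

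THEOREM 1.2. *For every fixed $\epsilon>0$ there are a constant $\gamma_0>0$ and a polynomial time algorithm that packs the items of any instance $I$ into a $\gamma_0$-large set $J$ of rectangles with $\mathrm{Opt}(J)\le(1+\epsilon)\,\mathrm{Opt}(I)+O_\epsilon(1)$. This is true with rotations and without them.*

The algorithm for this is greedy, and its analysis applies one explicit change of coordinates to an optimal packing. The configuration LP of $J$ can be written down and solved exactly, so [1] is not needed.

Two more observations shorten the rest. First, we restructure the LP solution rather than an optimal packing. Each bin can then be paired with a copy of itself, and a point reflection handles every bin except a pinwheel. Second, the restructured solution can itself be sampled, and the sample provides room for almost all items missed by R&A. Thus there is no slicing, no guessing and no second LP. The only outside tools are polynomial time linear programming, bipartite matching and McDiarmid's inequality.

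Several ideas are borrowed. The sampling step is from [2], and its combination with a $3/2$ rounding is from [4]. Bounded differences are used for sampled configurations in [2, 14]. Our Lemma 3.1 is a version of the theorem of [9] for two identical bins of large items. It follows their plan of clearing a boundary strip in two bins and moving the displaced items to a third. Complementary half-bins, including an L-shaped one, appear in [10] for a related problem. Theorem 1.2 uses linear grouping [8, 11]. It also uses the idea of moving wide items to sums of widths while giving up thin items near those positions, as in [1] and in the discretization of Khan and Sharma [12], which is the closest earlier argument. In one dimension, small items are glued together in [16].

**Organization.** Section 2 collects standard facts. Section 3 gives the algorithm for large items and derives Theorem 1.1. The two statements that it relies on, Lemma 3.1 and Theorem 1.2, are proved in Sections 4 and 5.

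## 2 Preliminaries

We write $w(i)$ and $h(i)$ for the width and height of a rectangle $i$. Throughout, $\gamma\le 1/2$.

**2.1 Configuration LP.** Let $J$ be a $\gamma$-large instance with $n\ge1$ items. A *configuration* is a subset of $J$ that fits in one bin, so it has at most $k=\lfloor1/\gamma^2\rfloor$ items. Any packing can be pushed left and down until every coordinate is a sum of item sides. Hence, for fixed $\gamma$, exhaustive search lists all configurations, with a packing for each, in polynomial time. We can therefore compute a basic optimal solution of

$$z=\min\Big\{\sum_C x_C\ :\ \sum_{C\ni i}x_C=1\ \ (i\in J),\quad x\ge0\Big\}.\tag{2.1}$$

It has at most $n$ nonzero variables, and $\max\{1,n/k\}\le z\le\mathrm{Opt}(J)\le n$.

**2.2 Next Fit Decreasing Height (NFDH).** This procedure takes the items from tallest to shortest and lines them up on a shelf. It starts a new shelf when the next item does not fit, and a new bin when the next shelf does not fit.

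LEMMA 2.1. ([7]) *(a) NFDH packs items of total area $A$ into at most $4A+3$ unit bins.*

*(b) If items with sides at most $\mu<\gamma$ are packed by NFDH into $\gamma\times\gamma$ squares, each square but the last receives area at least $(\gamma-\mu)^2$.*

*Proof.* Let $h_1\ge h_2\ge\cdots$ be the shelf heights.

(a) Shelf $j$ and the first item of shelf $j+1$ together have item area at least $h_{j+1}$. So the shelves have total height at most $2A+1$. Any two consecutive bins hold shelves of total height more than 1.

(b) Suppose a square other than the last holds shelves $p,\dots,q$. Each such shelf $j$ holds area at least $(\gamma-\mu)h_{j+1}$, and $h_{p+1}+\dots+h_{q+1}>\gamma-h_p\ge\gamma-\mu$. ∎

**2.3 Monotone maps.** Let $\varphi,\varphi':[0,1]\to[0,1]$ be nondecreasing. In a packed bin, replace each rectangle $[u,v]\times[u',v']$ by its *image* $[\varphi(u),\varphi(v)]\times[\varphi'(u'),\varphi'(v')]$. The images, some of which may be degenerate, again have disjoint interiors. Indeed, any two packed rectangles are separated by a horizontal or vertical line, and monotone maps preserve this.

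**2.4 Concentration.** Let $D$ be a function of $q$ independent random variables that changes by at most $k$ when one variable changes. McDiarmid's inequality [15] states that $\mathbb P(|D-\mathbb ED|\ge t)\le2\exp(-2t^2/(qk^2))$ for all $t\ge0$. Multiplying by $4t^3$ and integrating gives

$$\mathbb E\,(D-\mathbb ED)^4\le q^2k^4.\tag{2.2}$$

## 3 R&A for Large Items

Let $N=2\lceil1/\gamma^2\rceil$. To *round* a number $a$ is to replace it by the least multiple $\bar a$ of $1/N$ with $\bar a\ge a$. Note that $1/2$ is such a multiple.

DEFINITION 1. *A multiset of rectangles is roundable if it fits in one bin, without rotations, after all its widths are rounded or after all its heights are rounded.*

LEMMA 3.1. *Let $P$ be a $\gamma$-large set of rectangles packed in one bin. Then two copies of $P$ can be partitioned into three roundable multisets.*

We prove the lemma in Section 4. It yields the following.

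THEOREM 3.1. *For fixed $\gamma$, a deterministic polynomial time algorithm packs any $\gamma$-large instance, with or without rotations, into at most $(1+\ln(3/2))z+O_\gamma(z^{3/4})$ bins, where $z$ is the value of (2.1).*

*Proof.* Solve (2.1). For each $C$ with $x_C>0$, apply Lemma 3.1 to a packing of $C$, with the items oriented as in that packing. This gives three bins of rounded rectangles, which can be found by exhaustive search. We call these bins *templates* and their rectangles *slots*. Each item of $C$ *owns* the two slots made from its copies, and it fits in either.

Give each of the three templates, and each of their slots, weight $x_C/2$. Over all $C$, the templates have total weight $3z/2$, and the slots owned by any one item have total weight 1. There are at most $2kn$ slots. Classify them by which side was rounded and by its rounded value. This gives at most $2N$ classes, and each class is totally ordered by size.

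**Algorithm.** All draws are independent.

1. Choose an integer $T$ with $z\ln(3/2)\le T\le z\ln(3/2)+2$. Draw $T$ configurations with probabilities $x_C/z$ and pack them, dropping repeated items. Call the items left over *residual*.
2. Draw $\lceil z\rceil$ templates with probabilities proportional to their weights. For each draw, open a bin that has the template's slots, all empty.
3. Find a maximum matching of residual items to open slots in which they fit. Give each unmatched item its own bin.

It remains to bound the number of unmatched items. Let every item independently *request* one of its own slots, with the weights as probabilities. For a slot $s$, let $U_s$ be the set of slots in its class that are at least as large as $s$, and let $u_s$ be their total weight. Let $X_s$ count the residual items that request a slot of $U_s$. Let $Y_s$ count the copies of slots of $U_s$ opened in step 2.

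An item is residual with probability $(1-1/z)^T\le2/3$. Hence

$$\mathbb EX_s\le\tfrac23u_s\le\frac{\lceil z\rceil}{3z/2}\,u_s=\mathbb EY_s .$$

So $D_s=X_s-Y_s$ has mean at most 0. It depends on $O(n)$ draws, counting the requests, and each draw affects it by at most $k$. By (2.2), the quantity

$$\Phi=\sum_s(D_s-\mathbb ED_s)^4$$

has mean $O_\gamma(n^3)$. In any outcome with $\Phi\le\mathbb E\Phi$, we therefore have $D_s\le\Delta$ for all $s$, for an integer $\Delta=O_\gamma(n^{3/4})=O_\gamma(z^{3/4})$.

Fix such an outcome. In each class, list the requests of the residual items from largest to smallest. If $s$ is in position $\Delta+j$ with $j\geq 1$, then $X_s\ge\Delta+j$, and so $Y_s\ge j$. The requesting item thus fits in the $j$th largest open slot of the class. Hence at most $2N\Delta$ items are unmatched, and we use at most $T+\lceil z\rceil+2N\Delta$ bins.

The method of conditional expectations finds an outcome with $\Phi\le\mathbb E\Phi$ deterministically. Indeed, $D_s$ is a signed sum of polynomially many indicators of events of the form "each draw lies in a prescribed set". Such events are closed under intersection, and their conditional probabilities are products over the draws. Expanding the fourth powers therefore gives the conditional expectations of $\Phi$ in polynomial time. ∎

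*Proof of Theorem 1.1.* Compute $J$ by Theorem 1.2 and pack it by Theorem 3.1. This also packs $I$. Now use $z\le\mathrm{Opt}(J)$ and $O_{\gamma_0}(z^{3/4})\le\epsilon z+O_\epsilon(1)$, and rescale $\epsilon$. ∎

## 4 Two copies of a bin fit in three roundable bins

We first note that a free strip pays for the rounding.

LEMMA 4.1. *A $\gamma$-large multiset is roundable if it has a packing in which every rectangle either has width 1 or lies in the region $x\ge\gamma/2$.*

*Proof.* Apply to the $x$-coordinates the monotone map
$$\varphi(x)=\max\big\{0,\ \lfloor N((1+\gamma/2)x-\gamma/2)\rfloor/N\big\}.$$
Its values are multiples of $1/N$, and it fixes 0 and 1. If $u\ge\gamma/2$ and $v-u\ge\gamma$, then $\varphi(v)-\varphi(u)\ge v-u+\gamma^2/2-1/N\ge v-u$. ∎

*Proof of Lemma 3.1.* It suffices to prove the lemma after enlarging items. On both axes, apply the monotone map that sends $[0,\gamma)$ to 0, sends $(1-\gamma,1]$ to 1, and fixes all other points. No item shrinks. Now, for each side of the bin, every item either touches that side or is at distance at least $\gamma$ from it.

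A *left item* is one that touches the left side but not the right side. Define *right*, *top* and *bottom items* in the same way.

**Reflecting one side.** Let $L$ be the set of left items. By Lemma 4.1, $P\setminus L$ is roundable. So we are done if two copies of $L$ together are roundable.

Let $\lambda^+$ and $\lambda^-$ be the largest widths of left items whose interiors meet the upper and the lower half of the bin, respectively (0 if there is no such item). Suppose that $\overline{\lambda^+}+\overline{\lambda^-}\le1$. Round the widths in $L$, keeping the items against the left side, and add their reflections in the center of the bin. In the upper half, the originals lie in $x\le\overline{\lambda^+}$ and the reflections lie in $x\ge1-\overline{\lambda^-}$. The lower half is symmetric. So nothing overlaps, and we are done.

Otherwise, since $1/2$ is a multiple of $1/N$ and $2/N\le\gamma/2$, we have

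$$\max\{\lambda^+,\lambda^-\}>1/2\qquad\text{and}\qquad\lambda^++\lambda^->1-\gamma/2.\tag{4.1}$$

By symmetry, we may assume that (4.1) also holds for the corresponding widths $\rho^+,\rho^-$ of right items, and for the corresponding heights of top items and of bottom items.

**What remains is a pinwheel.** Let $l$ and $r$ be widest left and right items, and let $t$ and $b$ be tallest top and bottom items. By (4.1), each reaches more than halfway across the bin. The distinct items $l$ and $r$ cannot both have the center in their interior, so one of them lies in the upper or in the lower half. After mirroring the bin, we may assume that $l$ lies in the upper half.

Then $t\ne l$, and $t$ spans the upper half vertically. So $t$ is to the right of $l$, and it lies in the right half. Repeating this argument, $r$ is below $t$ and lies in the lower half, $b$ is to the left of $r$ and lies in the left half, and $l$ is above $b$.

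Every left item meeting the upper half is to the left of $t$. Every right item meeting the upper half is either $t$ or to the right of $t$. Hence $\lambda^++\rho^+\le1$. The same argument with $b$ gives $\lambda^-+\rho^-\le1$. By (4.1) these four numbers sum to more than $2-\gamma$, so

$$\lambda^++\rho^+>1-\gamma.$$

If $t$ were not a right item, we would have $\lambda^++w(t)+\rho^+\le1$, contradicting $w(t)\ge\gamma$. So $t$ occupies the top right corner, and $\rho^+=w(t)$. Since $\lambda^+=w(l)$, the gap between $l$ and $t$ is narrower than $\gamma$.

Our assumptions are invariant under quarter turns of the picture. So all four items occupy corners, as in Figure 1, and the four gaps between consecutive ones are too narrow for any item. All other items therefore lie in the central rectangle

$$M=[w(b),\,1-w(t)]\times[h(r),\,1-h(l)].$$

```
+-------------+-----+
|      l      |     |
+-----+-------+  t  |
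|     |   M   |     |
|  b  +-------+-----+
|     |      r      |
+-----+-------------+
```
Figure 1: The pinwheel. Gaps narrower than $\gamma$ are not drawn.

**Repacking the pinwheel.** We move $M$ and its contents as one block. By the half-turn symmetry, assume that $h(t)\le h(b)$. Consider the two horizontal rows $(b,b,t)$ and $(M,M)$. Their widths add up to $2-w(t)\le2-\gamma$, so one of them has width at most $1-\gamma/2$. Use the corresponding line of the table.

| Narrow row | Bin 1 | Bin 2 | Bin 3 |
|---|---|---|---|
| $(b,b,t)$ | $l,\ (b,b,t)$ | $r,\ (t,M)$ | $l,\ r,\ (M)$ |
| $(M,M)$ | $l,\ (b,b)$ | $r,\ (t,t)$ | $l,\ r,\ (M,M)$ |

Each line uses each of $l,r,t,b,M$ twice. In each bin, every copy of $l$ or $r$ is widened to 1 and gets its own shelf. The row in parentheses takes one more shelf and is pushed to the right. The shelves fit, because $h(l)+h(b)\le1$, $h(r)+h(t)\le1$ and $h(l)+h(r)+h(M)=1$.

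In the rows $(b,b)$ and $(t,t)$, each width rounds to at most $1/2$, so those bins are roundable. Every other row used has width at most $1-\gamma/2$, so Lemma 4.1 applies to its bin. ∎

## 5 Reduction to large items

We now prove Theorem 1.2. We assume that $1/\epsilon\ge2$ is an integer and prove the bound with $1+O(\epsilon)$ in place of $1+\epsilon$, which suffices after rescaling. Let $m=\mathrm{Opt}(I)\ge1$. The algorithm does not need to know $m$.

**5.1 Gluing the items.** For $\delta\in(0,\epsilon]$ define

$$\beta=\epsilon\,(\delta^2/3)^{\lceil1/\delta\rceil},\qquad\gamma=\beta\delta,\qquad\tau=\frac{\gamma}{1+\beta},\qquad\mu=\gamma-\tau .$$

Then $\mu\le\tau\le\gamma\le\beta<\delta$ and $(1+\beta)^2\le2$. Call an item *medium* if it has a side in $(\mu,\delta]$.

Starting from $\delta=\epsilon$ and repeatedly replacing $\delta$ by $\mu$, form $1/\epsilon$ disjoint intervals $(\mu,\delta]$. An item is medium for at most two of them. Choose the interval whose medium items have the least total area, which is then at most $2\epsilon m$. The smallest of the $1/\epsilon$ possible values of $\gamma$ serves as $\gamma_0$.

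An item that is not medium is *big* if both its sides exceed $\delta$, *small* if both are at most $\mu$, and *thin* otherwise. A thin item has a *length* greater than $\delta$ and a *thickness* at most $\mu$. The set $J$ consists of the big items and the following *boxes*.

- **Medium items** are packed by NFDH into at most $8\epsilon m+3$ unit boxes.
- **Small items** are packed by NFDH into $\gamma\times\gamma$ boxes. Each of these but the last holds area at least $\tau^2$.
- **Thin items** form two lists, horizontal and vertical. With rotations, turn them all horizontal and use one list. Sort each list by nonincreasing length and cut it into runs, ending a run as soon as its total thickness reaches $\tau$ or the list ends. Stack each run in a box of thickness $\gamma=\tau+\mu$ whose length is that of the run's first item.

The set $J$ is $\gamma$-large. It remains to bound $\mathrm{Opt}(J)$.

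**5.2 A random change of coordinates.** The next lemma preserves long sides, while stretching a random sample of short sides to length $\gamma$.

LEMMA 5.1. *Let $W\subset(\delta,1]$ satisfy $|W|+1\le3/\delta^2$. There are a fixed set $Z$ of measure at most $4\epsilon$ and a random nondecreasing map $\varphi:[0,1]\to[0,1]$ such that, for every interval $[u,v]\subseteq[0,1]$:*

1. *if $v-u\in W$, then always $\varphi(v)-\varphi(u)\ge v-u$;*
2. *if $v-u\le\mu$ and $[u,v]\not\subseteq Z$, then $\varphi(v)-\varphi(u)\ge\gamma$ with probability at least $(v-u)/\tau$.*

*Proof.* Let $S$ be the set of numbers in $[0,1]$ that are sums of elements of $W$, allowing repetitions and the empty sum. Such a sum has at most $1/\delta$ terms, so $|S|\le(|W|+1)^{\lceil1/\delta\rceil}\le\epsilon/\beta$. Put $Z=S+[0,4\beta]$. With $\theta$ uniform in $[0,1)$, define

$$\sigma(x)=\max\{y\in S:y\le x\},\qquad\psi(x)=\gamma\lfloor x/\tau+\theta\rfloor-2\beta,\qquad\varphi=\max\{\sigma,\psi\}.$$

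Since $\gamma/\tau=1+\beta$ and $\gamma\le\beta$, we have $x-3\beta\le\psi(x)\le x$ on $[0,1]$. Also $0\le\sigma(x)\le x$. So $\varphi$ is a nondecreasing map into $[0,1]$.

Suppose that $w=v-u\in W$. Then $\sigma(u)+w$ is at most $v$ and belongs to $S$, so $\sigma(v)\ge\sigma(u)+w$. Moreover,
$$\psi(v)-\psi(u)\ge\gamma(w/\tau-1)=w+\beta w-\beta\delta\ge w.$$
Taking maxima gives (1).

For (2), note that $u-\sigma(u)\le3\beta$ would imply $[u,v]\subseteq Z$. So $\sigma(u)<u-3\beta\le\psi(u)$, and therefore $\varphi(v)-\varphi(u)\ge\psi(v)-\psi(u)$. As $v-u\le\tau$, the last difference equals $\gamma$ with probability $(v-u)/\tau$. ∎

**5.3 Analysis.** We stretch an optimal packing of $I$ and put the boxes into the images of its items.

**Grouping.** Divide the boxes of each thin list into consecutive *groups* of $g=\lceil\epsilon m/\tau\rceil$ boxes, where the last group may be smaller. Each group that is not last in its list holds items of total thickness at least $g\tau\ge\epsilon m$. The thin items have total thickness at most $m/\delta$. So there are at most $1/(\epsilon\delta)+2\le1/\delta^2+2$ groups.

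For a group $G$, let $\ell_G$ be the least length of its items. Let $B_G$ be the set of boxes in the next group of the same list (empty if there is none). For a thin item $i$, let $p_i$ be its thickness divided by $\tau$.

Regard the small items as one further group $G$. For this group, let $\ell_G=\gamma$, let $p_i=\mathrm{area}(i)/\tau^2$, and let $B_G$ consist of all its boxes but the last.

For every group, each box of $B_G$ fits in a rectangle of length $\ell_G$ and thickness $\gamma$. Summing over the items of the group gives

$$\sum_{i\in G}p_i\ge|B_G|.\tag{5.1}$$

Take a packing of $I$ in $m$ bins. Delete the medium items, and shorten each thin item to the length $\ell_G$ of its group. With areas measured after this shortening, every item $i$ of every group $G$ satisfies

$$p_i\,\ell_G\,\gamma\le(1+\beta)^2\,\mathrm{area}(i)\le2\,\mathrm{area}(i).\tag{5.2}$$

**Stretching.** A bin contains at most $1/\delta^2$ big items. So the horizontal sides longer than $\delta$ in one bin take at most $2/\delta^2+2\le3/\delta^2-1$ values, and the same holds for the vertical sides. Apply Lemma 5.1 to these sets of values, independently for each axis of each bin, and replace all items by their images as in Section 2.3. By (1), each big item fits in its own image, and we place it there.

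Call an item of a group $G$ a *hit* if each of its sides of length at most $\mu$ is stretched to at least $\gamma$. By (1), the image of a hit can hold any one box of $B_G$. (With rotations, the box is turned to match the item.)

Call an item *lost* if one of its two projections lies in the set $Z$ for that axis and bin. This does not depend on the random choices, and the lost items have total area at most $8\epsilon m$. By (2) and the independence of the two axes, an item $i$ of a group that is not lost is a hit with probability at least $p_i$.

**Counting.** Let $H_G$ be the number of hits in $G$, and put as many boxes of $B_G$ as possible into their images, one per hit. The bins contribute to $H_G$ independently. Each contributes at most $1/\gamma^2$, since the image of a hit has area at least $\gamma^2$. So $H_G$ has standard deviation at most $\sqrt m/\gamma^2$. By (5.1), the expected number of unplaced boxes of $B_G$ is at most

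$$\max\{0,\,|B_G|-\mathbb EH_G\}+\mathbb E\,|H_G-\mathbb EH_G|\ \le\sum_{i\in G\text{ lost}}p_i+\frac{\sqrt m}{\gamma^2}.$$

Multiply by $\ell_G\gamma$, sum over the groups and apply (5.2). The unplaced boxes of all the sets $B_G$ have expected total area at most $16\epsilon m+O_\epsilon(\sqrt m)$. Fix an outcome that meets this bound.

The boxes that belong to no $B_G$ are:

- the first group of each thin list, of total area at most $2g\gamma\le4\epsilon m+2$;
- the last box of small items;
- the at most $8\epsilon m+3$ boxes of medium items.

Thus all unplaced boxes together have area at most $28\epsilon m+O_\epsilon(\sqrt m)$. Packing them into new bins by Lemma 2.1(a) gives

$$\mathrm{Opt}(J)\le(1+112\epsilon)m+O_\epsilon(\sqrt m)\le(1+113\epsilon)m+O_\epsilon(1).$$

This proves Theorem 1.2. ∎

## 6 Final Remarks

Theorem 1.2 does not depend on the ratio being proved. If an asymptotic ratio $\rho$ is attainable in polynomial time on $\gamma$-large instances for every fixed $\gamma$, then $\rho+\epsilon$ is attainable on all instances. Attempts to improve on $1+\ln(3/2)$ may therefore assume that a bin holds a bounded number of items.

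We have not tried to optimize the dependence on $\epsilon$. The running time is polynomial for each fixed $\epsilon$, but our bound on its exponent is a tower of height $O(1/\epsilon)$.
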